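# Partition Trees with Near-Optimal Error in the Worst Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector-quantization error of a partition is the trace of its within-cell scatter matrix. Splitting rules based on the power method attack the large eigenvalues of scatter instead, and $t$ iterations correspond to the Schatten $(2t+1)$-norm. We show that each of these norms, up to and including the largest eigenvalue, can be minimized to within a constant factor on every data set. In polynomial time we build one tree that has, for every $K$, a pruning with $(1+\delta)K$ leaves whose error is $O_\delta(1)$ times that of the best partition into $K$ cells. For the largest eigenvalue, the standard combination of PCA and $k$-means loses a factor of order $K$.

The proof rests on a rounding theorem. Any random partition with $K$ cells on average can be replaced by one partition with $O(K/\varepsilon^4)$ cells, in which *every* function has at most $2+\varepsilon$ times its expected within-cell variance. The constant 2 is optimal. We deduce that $O(n/k)$ cells suffice to match the $k$-nearest-neighbor graph of any $n$ points, again for every function at once.

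## 1. Introduction

A *partition tree* summarizes a data set at many resolutions by replacing each point with the mean of its cell. What the summary loses is recorded in the scatter matrix $W$ of the residuals. The squared error in estimating the inner products with a query $p$, summed over the data, is $p^TWp$. The usual vector-quantization (VQ) error is proportional to the trace of $W$, so it averages over all directions.

Random-projection (RP) trees (Dasgupta & Freund, 2008) split a cell along a random vector $s$. PCA trees (Verma et al., 2009) use the top eigenvector of its covariance matrix $C$. The approximate principal direction (APD) trees of McCartin-Lim, McGregor and Wang (2012) interpolate between the two by using $C^ts$. All three reduce the VQ error at a rate governed by the local covariance dimension.

The parameter $t$ also changes what the rule measures. For Gaussian $s$, the expected variance of the data along $C^ts$ is $\operatorname{tr}C^{2t+1}$. Thus the RP rule sees the trace, the PCA rule sees the largest eigenvalue, and the APD rules see the Schatten norms in between. This matters for noisy data. The synthetic data of McCartin-Lim et al. is a segment plus Gaussian noise in 1,000 dimensions. Most of its trace is noise, while its largest eigenvalue belongs to the segment.

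We ask how close an efficiently computable tree can come to the *best possible* partition in these norms. For the trace, a constant factor is known (Plaxton, 2006; Lin et al., 2010). The largest eigenvalue is the basic parameter in the analysis of spectral clustering (Kannan & Vempala, 2009; Kumar & Kannan, 2010), and the best ratio we know for it is $O(K)$. The Schatten 2-norm is the *covariance loss* of Boedihardjo et al. (2024), who bound it in the worst case over data sets.

**Forest rounding.** We obtain a constant factor for all of these norms, with $(1+\delta)K$ cells and no assumption on intrinsic dimension (Theorem 3.3). First, power iterations produce a random partition, which we call a *forest*, whose expected scatter is nearly optimal. A single sample from the forest may concentrate its error in one direction. The main step converts the forest into one partition that is almost as good in every direction (Theorem 3.2).

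The conversion looks only at the forest, not at the coordinates. It therefore applies to any randomized partitioning scheme, including RP and APD trees, and it leads to a guarantee against nearest neighbors (Theorem 3.4).

Our results concern accuracy. The construction takes polynomial rather than near-linear time, and the cells are subsets of the data that need not be separated by hyperplanes.

**Outline.** Section 2 defines the error measures and forests. Section 3 gives the construction and compares its guarantees with earlier ones. Section 4 contains the analysis, and Section 5 gives lower bounds.

## 2. Preliminary Definitions

### 2.1. Residual Scatter

Let $x_1,\dots,x_n\in\mathbb R^D$ have weights $w_i>0$, equal to 1 unless stated otherwise. A partition $\Pi$ of $[n]$ has $|\Pi|$ cells. A cell $A$ has total weight $w_A$ and weighted mean $\mu_A$.

**Definition 2.1** (Residual scatter).
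$$W(\Pi)=\sum_{A\in\Pi}\sum_{i\in A}w_i(x_i-\mu_A)(x_i-\mu_A)^T .$$

We write $M\preceq N$ when $N-M$ is positive semidefinite. We use two standard facts. For any choice of centers $c_A$,
$$W(\Pi)\preceq\sum_{A\in\Pi}\sum_{i\in A}w_i(x_i-c_A)(x_i-c_A)^T. \tag{1}$$
Merging cells $A$ and $B$ adds $v_{AB}v_{AB}^T$ to $W(\Pi)$, where
$$v_{AB}=\sqrt{\frac{w_Aw_B}{w_A+w_B}}\,(\mu_A-\mu_B). \tag{2}$$

For $M\succeq0$ and a positive integer $q$, let $\|M\|_q=(\operatorname{tr}M^q)^{1/q}$. Let $\|M\|_\infty=\lambda_1(M)$, and let $q^*$ be the exponent dual to $q$.

**Definition 2.2** (Optimal error).
$$\operatorname{opt}_q(K)=\min_{|\Gamma|\le K}\|W(\Gamma)\|_q,\qquad b_q(K)=\max_{P\succeq0,\ \|P\|_{q^*}\le1}\ \min_{|\Gamma|\le K}\operatorname{tr}(PW(\Gamma)).$$

Hölder's inequality gives $b_q(K)\le\operatorname{opt}_q(K)$. The inner minimum in $b_q$ is the optimal $K$-means cost of the points $P^{1/2}x_i$.

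### 2.2. Forests

Give $\mathbb R^n$ the inner product $\langle f,g\rangle=\sum_iw_if_ig_i$. We identify $\Pi$ with the orthogonal projection that replaces each $f_i$ by the mean of $f$ on its cell. Then $\operatorname{tr}\Pi=|\Pi|$. The *within-cell variance* of $f$ is
$$V_\Pi(f)=\|(I-\Pi)f\|^2 .$$
When $f_i=p\cdot x_i$, this equals $p^TW(\Pi)p$.

**Definition 2.3** (Forest). *A forest is a random partition $\Gamma$ of $[n]$, given as a list of partitions and their probabilities. Its size is $\mathbb E|\Gamma|$.*

Running times count real arithmetic operations, with eigendecompositions and one-dimensional root finding treated as exact.

## 3. The Construction

An *$(\alpha,\beta)$-routine* returns a partition with at most $\beta K$ cells and $k$-means cost at most $\alpha\operatorname{opt}_1(K)$. By assigning points to their nearest centers, we may assume that it keeps equal points together. We use two polynomial-time routines:

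1. An $(O(1),1)$-routine (Jain & Vazirani, 2001).
2. For each fixed $\varepsilon>0$, a $(1+\varepsilon,O_\varepsilon(1))$-routine (Makarychev et al., 2016). It is randomized, and repetition makes its failure probability negligible.

### 3.1. Growing a Forest with Power Iterations

Algorithm 1 is a conditional-gradient method (Frank & Wolfe, 1956). It repeatedly runs $k$-means in a metric that stresses the directions in which the current forest is poor. For $q=2t+1$, the main term of this metric is proportional to the mean squared distance along an unnormalized APD vector $M^ts$.

**Algorithm 1** Growing a forest

1. Set $\theta:=\varepsilon^3/(2qD^2)$. Start with the single partition returned by the routine on $x_1,\dots,x_n$.
2. Repeat at most $\lceil 4\ln D/(\theta\varepsilon)\rceil$ times:
   - Set $M:=\mathbb EW(\Gamma)$, and stop if $M=0$.
   - Set $P:=M^{q-1}/\|M\|_q^{q-1}+(\varepsilon/D)I$.
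   - Run the routine on the points $P^{1/2}x_i$ to obtain $\Gamma'$.
   - Stop if $\operatorname{tr}(PW(\Gamma'))\ge(1-\varepsilon)\|M\|_q$.
   - Add $\Gamma'$ to the forest with probability $\theta/(1+\theta)$, rescaling the other probabilities.

**Theorem 3.1.** *For finite $q$ and $0<\varepsilon\le1/2$, Algorithm 1 returns a forest of size at most $\beta K$ with*
$$\|\mathbb EW(\Gamma)\|_q\le(1+4\varepsilon)\,\alpha\, b_q(K).$$

*Proof.* Let $N=W(\Gamma')$. Since $\|P\|_{q^*}\le1+\varepsilon$, we have $\operatorname{tr}(PN)\le(1+\varepsilon)\alpha b_q(K)$. This proves the claim if the algorithm stops early.

In a round that does not stop, rescale so that $\|M\|_q=1$. Then $\operatorname{tr}(M^{q-1}N)\le1-\varepsilon$ and $\|N\|_q\le\operatorname{tr}N\le D/\varepsilon$. Expand $(M+\theta N)^q$, and apply Hölder's inequality to the products containing $N$ at least twice. Using $e^y-1-y\le y^2$ for $0\le y\le1$,
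$$\operatorname{tr}(M+\theta N)^q\le1+q\theta(1-\varepsilon)+(q\theta D/\varepsilon)^2=1+q\theta(1-\varepsilon/2).$$
The round therefore multiplies $\|M\|_q$ by at most
$$\frac{1+\theta(1-\varepsilon/2)}{1+\theta}\le1-\frac{\theta\varepsilon}4 .$$
Initially $\|M\|_q\le\operatorname{tr}M\le\alpha Db_q(K)$, because $I/D$ is feasible in Definition 2.2. After all the rounds, $\|M\|_q\le\alpha b_q(K)$. □

If $q$ exceeds $q_0=\lceil\ln(2D)/\varepsilon\rceil$, in particular if $q=\infty$, we run the algorithm with $q_0$. This costs a factor of at most $e^\varepsilon$, since $\|M\|_q\le\|M\|_{q_0}$ and $b_{q_0}\le D^{1/q_0}b_q$.

### 3.2. Rounding the Forest

**Theorem 3.2** (Forest rounding). *Given a forest of size $K$ and $\varepsilon,\delta\in(0,1)$, one can find in polynomial time a partition $\Pi$ such that*
$$V_\Pi(f)\le c\cdot\mathbb EV_\Gamma(f)\qquad\text{for every }f\in\mathbb R^n, \tag{3}$$
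*with either of the following guarantees:*

1. *$c=2+\varepsilon$ and $|\Pi|=O(K/\varepsilon^4)$;*
2. *$c=\exp(O(\log^2(2/\delta)))$ and $|\Pi|\le(1+\delta)K$.*

*In particular, $W(\Pi)\preceq c\cdot\mathbb EW(\Gamma)$ for every choice of the points $x_i$, in every dimension.*

Section 4.4 reduces this theorem to the *normalized case*, in which the points lie in $\mathbb R^r$, with $1\le r\le K/\varepsilon$, and
$$\mathbb EW(\Gamma)\preceq I. \tag{4}$$

There we run a local search on a smoothed largest eigenvalue. For $\eta>0$, define
$$F_\eta(M)=\min_{u>\lambda_1(M)}\Big(u+\frac{\eta^2}{r}\operatorname{tr}(uI-M)^{-1}\Big).$$
At the minimizing $u$, put
$$R=(uI-M)^{-1},\qquad P=\frac{\eta^2}{r}R^2 .$$
This is the barrier function of Batson et al. (2012), in the form given by Allen-Zhu et al. (2015). Expanding $R^2$ as a series shows that $P$ is a positive mixture of the powers of $M$.

The search has two moves, as in local search for facility location (Korupolu et al., 2000). One merges two cells, as in Ward's method (Ward, 1963). The other detaches a *batch* of points and makes it a new cell.

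To define the batches, let $M=W(\Pi)$ and fix a partition $\Gamma$ of the forest. Let $y_i$ and $z_i$ be the differences between $x_i$ and its cell means in $\Pi$ and in $\Gamma$. The *load* of point $i$ is
$$\ell_i=w_i\,(y_i^TRy_i+z_i^TRz_i).$$
A point with $\ell_i>\varepsilon/2$ is *heavy*, and forms a batch by itself. In each cell of $\Gamma$, the other points are packed in any order into *light* batches, closing a batch as soon as its load exceeds $\varepsilon/2$. Every light batch has load at most $\varepsilon$. The total number of batches is at most
$$|\Gamma|+\frac2\varepsilon\sum_i\ell_i . \tag{5}$$

**Algorithm 2** Rounding in the normalized case

1. Set $\kappa:=\varepsilon/(K+3r/\varepsilon^2)$, and let $\Pi$ consist of singletons.
2. While one of the following moves exists, make it:
   - Merge two cells, if this raises $F_\varepsilon(W(\Pi))$ by less than $\kappa/2$.
   - Detach a batch of some partition in the forest, if this lowers $F_\varepsilon(W(\Pi))$ by more than $\kappa$.
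3. Return $\Pi$.

### 3.3. Comparison between Guarantees

The standard analysis of spectral clustering (Kannan & Vempala, 2009; Kumar & Kannan, 2010) gives the following bound.

**Proposition 3.1.** *Projecting the data onto its top $K$ singular directions and running an $(O(1),1)$-routine gives*
$$\|W(\Pi)\|_q=O(K^{1-1/q})\cdot\operatorname{opt}_q(K).$$

The factor comes from comparing the trace with the $q$-norm in $K$ dimensions. Section 5 shows that even exact $k$-means suffers this loss.

A *pruning* of a tree is the partition given by the leaves that remain after some subtrees are collapsed.

**Theorem 3.3** (Main Result). *Fix $\varepsilon,\delta\in(0,1)$. The following hold for every data set and every $q\in\{1,2,\dots,\infty\}$.*

1. *One can build a binary tree that has, for every $K$, a pruning $\Pi$ with*
$$|\Pi|\le(1+\delta)K\qquad\text{and}\qquad\|W(\Pi)\|_q\le C_\delta\operatorname{opt}_q(K).$$
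*The constant $C_\delta$ depends only on $\delta$.*

2. *For any given $K$, one can find with high probability a partition with $O_\varepsilon(K)$ cells and*
$$\|W(\Pi)\|_q\le(2+\varepsilon)\operatorname{opt}_q(K).$$

*The time is polynomial in $n$, $D$, and the logarithm of the ratio between the largest and smallest nonzero distances.*

Such a tree adapts to intrinsic structure under heavy noise. Suppose $x_i=a_i+e_i$, where the $a_i$ can be covered by $K$ balls of radius $\rho$ and $\sum_ie_ie_i^T\preceq n\sigma^2I$. By (1), $\operatorname{opt}_\infty(K)\le2n(\rho^2+\sigma^2)$. The tree for $q=\infty$ thus has mean squared error $O_\delta(\rho^2+\sigma^2)$ in every direction, even when the total noise variance is $D\sigma^2$.

Rounding also lets a partition replace a system of overlapping neighborhoods.

**Theorem 3.4.** *Let $G$ be a nonnegative $n\times n$ matrix whose rows sum to 1. One can find in polynomial time a partition $\Pi$ with $O(\sum_{i,j}G_{ij}^2)$ cells such that*
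$$V_\Pi(f)\le C\sum_{i,j}G_{ij}(f_i-f_j)^2\qquad\text{for every }f\in\mathbb R^n,$$
*where $C$ is an absolute constant.*

Two cases are of particular interest.

**Nearest neighbors.** Let row $i$ be uniform on the $k$ nearest neighbors of point $i$, in any metric. One partition with $O(n/k)$ cells then bounds the within-cell variance of every function by a constant times its variation between neighbors. Well-separated groups of $k+1$ points show that $n/(k+1)$ cells can be necessary.

**Power iteration on a graph.** Let $T$ be a symmetric stochastic matrix with eigenvalues $\lambda_i$, and take $G=T^t$. Since $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, we obtain $O(\sum_i\lambda_i^{2t})$ cells with $V_\Pi(f)\le2Ct\,\langle f,(I-T)f\rangle$ for all $f$. Neither bound has a factor of $\log n$.

## 4. Theoretical Analysis

### 4.1. The Potential

The function $F_\eta$ is monotone with respect to $\preceq$. We need the following further properties.

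**Lemma 4.1.** *For $M\succeq0$,*
$$\lambda_1(M)<u\le F_\eta(M)\le\lambda_1(M)+2\eta,$$
$$\operatorname{tr}P=1,\qquad\operatorname{tr}R\le r/\eta,\qquad\operatorname{tr}(PM)\ge u-\eta .$$

*Proof.* For the upper bound on $F_\eta$, substitute $\lambda_1(M)+\eta$ for $u$. At the minimum, the vanishing of the derivative says that $\operatorname{tr}P=1$. Hence $\operatorname{tr}R\le\sqrt{r\operatorname{tr}R^2}=r/\eta$. Finally, $M=uI-R^{-1}$ gives $\operatorname{tr}(PM)=u-(\eta^2/r)\operatorname{tr}R\ge u-\eta$. □

**Lemma 4.2.** *Let $0\preceq O\preceq M$ and $N\succeq0$. Put $a=\operatorname{tr}(RO)$ and $b=\operatorname{tr}(RN)$. Then*
$$F_\eta(M-O)\le F_\eta(M)-\frac{\operatorname{tr}(PO)}{1+a}. \tag{6}$$
*If $b\le1/2$, then also*
$$F_\eta(M-O+N)\le F_\eta(M)-(1-4a)\operatorname{tr}(PO)+(1+4b)\operatorname{tr}(PN). \tag{7}$$

*Proof.* We keep $u$ fixed. Put $\tilde O=R^{1/2}OR^{1/2}$, $\tilde N=R^{1/2}NR^{1/2}$ and $H=\tilde O-\tilde N$. Then $\tilde O\preceq aI$, $\tilde N\preceq bI$ and $I+H\succeq I/2$. So $u$ remains feasible, and
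$$\operatorname{tr}(uI-M+O-N)^{-1}=\operatorname{tr}\big(R(I+H)^{-1}\big).$$
Since $H^2\preceq2\tilde O^2+2\tilde N^2\preceq2a\tilde O+2b\tilde N$,
$$(I+H)^{-1}=I-H+H^2(I+H)^{-1}\preceq I-H+2H^2\preceq I-(1-4a)\tilde O+(1+4b)\tilde N .$$
Taking the trace against $(\eta^2/r)R$ gives (7). For (6), take $N=0$ and use $(I+\tilde O)^{-1}\preceq I-\tilde O/(1+a)$ instead. □

### 4.2. The Normalized Case

In this subsection and the next we assume (4). First we show that a partition with many cells always has a cheap merge, in any metric.

**Lemma 4.3.** *Let $\mathcal C$ be a collection of at least two cells of $\Pi$, and let $Q\succeq0$. Then*
$$(|\mathcal C|-K)\min_{A\ne B\in\mathcal C}v_{AB}^TQv_{AB}\le8\big(\lambda_1(W(\Pi))+1\big)\operatorname{tr}Q .$$

*Proof.* Measure distances with the seminorm $\|Q^{1/2}\cdot\|$, and fix $\Gamma$. For $A\in\mathcal C$, let $d_A$ be the distance from $\mu_A$ to the nearest cell mean of $\Gamma$. Every $i\in A$ satisfies $d_A^2\le2y_i^TQy_i+2z_i^TQz_i$. Hence
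$$\sum_{A\in\mathcal C}w_Ad_A^2\le2\operatorname{tr}(QW(\Pi))+2\operatorname{tr}(QW(\Gamma)).$$

Group the cells of $\mathcal C$ by their nearest mean of $\Gamma$. In each group, call a cell with the smallest $d_A$ the leader. At least $|\mathcal C|-|\Gamma|$ cells are not leaders. If $A$ is one of them and $B$ is its leader, then (2) gives
$$v_{AB}^TQv_{AB}\le w_A(d_A+d_B)^2\le4w_Ad_A^2 .$$
Summing over these cells,
$$(|\mathcal C|-|\Gamma|)\min_{A\ne B}v_{AB}^TQv_{AB}\le8\operatorname{tr}(QW(\Pi))+8\operatorname{tr}(QW(\Gamma)).$$
Take expectations and apply (4). □

**Lemma 4.4.** *For $\varepsilon\le1/40$, Algorithm 2 makes at most $3n+8\varepsilon/\kappa$ moves. Its output satisfies*
$$W(\Pi)\preceq(1+13\varepsilon)I\qquad\text{and}\qquad|\Pi|\le K+192/\kappa .$$

*Proof.* The quantity $F_\varepsilon(W(\Pi))+\frac34\kappa|\Pi|$ is positive and starts at no more than $2\varepsilon+\frac34\kappa n$. Each move lowers it by at least $\kappa/4$. This bounds the number of moves.

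Let $M,u,R,P$ belong to the final partition. We first use the fact that no batch can be detached. Fix $\Gamma$, and for a batch $B$ put
$$O_B=\sum_{i\in B}w_iy_iy_i^T,\qquad N_B=\sum_{i\in B}w_iz_iz_i^T .$$

Suppose $B$ is light. After detaching it, use the mean of its cell in $\Gamma$ as its center, and keep the old centers elsewhere. By (1), the new scatter is at most $M-O_B+N_B$. The load of $B$ is at most $\varepsilon$, so (7) implies
$$(1-4\varepsilon)\operatorname{tr}(PO_B)-(1+4\varepsilon)\operatorname{tr}(PN_B)\le\kappa .$$

Suppose $B=\{i\}$ is heavy. A singleton has no scatter, so the new scatter is at most $M-O_B$. Then (6) implies
$$\operatorname{tr}(PO_B)\le\kappa(1+\ell_i).$$

Sum these inequalities over all batches. By (5),
$$(1-4\varepsilon)\operatorname{tr}(PM)\le(1+4\varepsilon)\operatorname{tr}(PW(\Gamma))+\kappa\Big(|\Gamma|+\frac3\varepsilon\sum_i\ell_i\Big).$$
By (4) and Lemma 4.1,
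$$\mathbb E\sum_i\ell_i=\operatorname{tr}(RM)+\operatorname{tr}(R\,\mathbb EW(\Gamma))\le(u+1)r/\varepsilon .$$
Taking expectations and substituting the value of $\kappa$, we obtain
$$(1-4\varepsilon)(u-\varepsilon)\le1+4\varepsilon+\varepsilon(u+1).$$
Therefore $\lambda_1(M)<u\le(1+6\varepsilon)/(1-5\varepsilon)\le1+13\varepsilon$.

Next we use the fact that no two cells can be merged. We may assume $|\Pi|\ge2$. Let $Q=P+\kappa R$, so that $\operatorname{tr}Q\le1+\kappa r/\varepsilon\le2$. Suppose some $v=v_{AB}$ had $v^TQv<\kappa/4$. Then $v^TRv<1/4$ and $v^TPv<\kappa/4$, and by (7) merging $A$ and $B$ would raise $F_\varepsilon$ by less than $\kappa/2$. No such pair exists, so Lemma 4.3 gives $(|\Pi|-K)\kappa/4\le8\cdot3\cdot2$. □

### 4.3. Removing Surplus Cells

**Lemma 4.5.** *Suppose $g=|\Pi|-K>0$, and let $\lambda=\lambda_1(W(\Pi))$. One can merge $\lceil g/4\rceil$ disjoint pairs of cells so that the result $\Pi'$ satisfies*
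$$\lambda_1(W(\Pi'))+1\le(\lambda+1)(25+224\,r/g).$$

*Proof.* Use the potential $F_\eta$ with $\eta=64(\lambda+1)r/g$, and choose the pairs one at a time. Before each choice, compute $P$ and $R$ for the current scatter and let $Q=P+(\eta/r)R$. Then $\operatorname{tr}Q\le2$.

Fewer than $g/4$ pairs have been merged so far, so more than $K+g/2$ cells of $\Pi$ are untouched. Apply Lemma 4.3 to the original partition $\Pi$ and these cells. It gives a pair whose vector $v$ satisfies $v^TQv\le32(\lambda+1)/g$. In particular $v^TRv\le1/2$. By (7), merging this pair raises $F_\eta$ by at most $96(\lambda+1)/g$. At the end,
$$\lambda_1(W(\Pi'))\le\lambda+2\eta+\Big(\frac g4+1\Big)\frac{96(\lambda+1)}g .$$
The claim follows because $r\ge1$. □

### 4.4. Proof of Theorem 3.2

Join $i$ and $j$ if they share a cell in some partition of the forest. Every cell lies within one connected component. Sizes and within-cell variances add over components, so we may treat each component separately. Assume there is only one.

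Let $Z=\mathbb E\,\Gamma$ be the average of the projections. Then
$$0\preceq Z\preceq I,\qquad\operatorname{tr}Z=K,\qquad\mathbb EV_\Gamma(f)=\langle f,(I-Z)f\rangle .$$
By connectedness, the kernel of $I-Z$ consists of the constant functions.

Fix $\varepsilon\le1/40$. Let $\phi_j$ be orthonormal eigenvectors of $Z$, with eigenvalues $\zeta_j$. Let $J=\{j:\varepsilon<\zeta_j<1\}$ and $r=|J|$, so that $r\le K/\varepsilon$. Define points of $\mathbb R^r$ by
$$x_i=\Big(\frac{\phi_j(i)}{\sqrt{1-\zeta_j}}\Big)_{j\in J},$$
and let $X$ map $p\in\mathbb R^r$ to the function $i\mapsto p\cdot x_i$. For these points $W(\Pi)=X^*(I-\Pi)X$, and hence $\mathbb EW(\Gamma)=X^*(I-Z)X=I$. This is the normalized case. If $r=0$, take $\Pi$ to be a single cell and read $\lambda_1(W(\Pi))$ as 0.

Let $U$ be the pseudoinverse of $(I-Z)^{1/2}$. Comparing eigenvalues gives $U^2\preceq XX^*+(1-\varepsilon)^{-1}I$. For every partition $\Pi$, therefore,
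$$\|(I-\Pi)U\|^2=\|(I-\Pi)U^2(I-\Pi)\|\le\lambda_1(W(\Pi))+\frac1{1-\varepsilon}.$$
Any $f$ differs from $U(I-Z)^{1/2}f$ by a constant, which $I-\Pi$ annihilates. Hence
$$V_\Pi(f)\le\Big(\lambda_1(W(\Pi))+\frac1{1-\varepsilon}\Big)\,\mathbb EV_\Gamma(f). \tag{8}$$

For the first guarantee, apply Lemma 4.4. The factor in (8) is at most $2+15\varepsilon$, and $1/\kappa\le4K/\varepsilon^4$. Rescaling $\varepsilon$ proves the claim.

For the second, apply Lemma 4.4 with $\varepsilon=1/40$. This gives $O(K)$ cells, with $\lambda_1\le2$ and $r\le40K$. Then apply Lemma 4.5 as long as $|\Pi|-K>\delta K$. Each application multiplies the surplus by at most $3/4$, and multiplies $\lambda_1+1$ by $O(1/\delta)$. There are $O(\log(2/\delta))$ applications, and (8) completes the proof. □

### 4.5. Proof of Theorem 3.3

For part 2, run Algorithm 1 with the $(1+\varepsilon,O_\varepsilon(1))$-routine, and round with the first guarantee of Theorem 3.2. Schatten norms are monotone with respect to $\preceq$, so the result has error at most $(2+O(\varepsilon))b_q(K)$. Rescale $\varepsilon$.

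Using the $(O(1),1)$-routine and the second guarantee instead gives a procedure that we call $\mathrm{Flat}$. It returns at most $(1+\delta)K$ cells with
$$\|W(\Pi)\|_q\le a^2\,b_q(K), \tag{9}$$
where $a\ge1$ depends only on $\delta$. We round on the distinct points, with their multiplicities as weights, so $\mathrm{Flat}$ keeps equal points together.

We nest its outputs using geometrically spaced error levels, as in Plaxton (2006) and Lin et al. (2010). Let $X$ be the $n\times D$ data matrix, and put
$$e(\Pi)=\|W(\Pi)\|_q^{1/2}=\|(I-\Pi)X\|_{2q},$$
where the last norm is the Schatten norm of a rectangular matrix. Let $e_K=\operatorname{opt}_q(K)^{1/2}$.

Let $\Pi_0$ group equal points. Let $\tau_0$ be the smallest nonzero distance divided by $\sqrt2$, and let $\tau_j=(2a+1)^j\tau_0$. Given $\Pi_{j-1}$, run $\mathrm{Flat}$ on the rows of $Y=\Pi_{j-1}X$ for every $K\le n$. Each output is a coarsening of $\Pi_{j-1}$. Among these outputs and $\Pi_{j-1}$ itself, let $\Pi_j$ have the fewest cells subject to $e(\Pi_j)\le\tau_j$.

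We claim that
$$e_K\le\tau_{j-1}\quad\Longrightarrow\quad|\Pi_j|\le(1+\delta)K. \tag{10}$$
Indeed, $\|X-Y\|_{2q}\le\tau_{j-1}$. An optimal $K$-cell partition $\Gamma$ for $X$ therefore has $\|(I-\Gamma)Y\|_{2q}\le2\tau_{j-1}$. By (9), the output $\Pi$ for this $K$ has $\|(I-\Pi)Y\|_{2q}\le2a\tau_{j-1}$. So $e(\Pi)\le(2a+1)\tau_{j-1}=\tau_j$, which proves (10).

By (10) with $K=1$, the chain reaches a single cell once $\tau_{j-1}\ge e_1$. Break its multiway merges into binary ones to obtain the tree.

If $K\ge|\Pi_0|$, use the pruning $\Pi_0$, which has no error. Otherwise every $K$-cell partition puts two distinct points together, so $e_K\ge\tau_0$. Take the least $j\ge1$ with $\tau_{j-1}\ge e_K$. Then $|\Pi_j|\le(1+\delta)K$ and $e(\Pi_j)\le\tau_j\le(2a+1)^2e_K$. Part 1 follows with $C_\delta=(2a+1)^4$. □

### 4.6. Proof of Theorem 3.4

Let $K=\sum_{i,j}G_{ij}^2$. We first handle a single metric, using the ball-growing idea of Mettu and Plaxton (2003).

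**Lemma 4.6.** *Let $x_1,\dots,x_n$ be Euclidean points with $\omega=\sum_{i,j}G_{ij}\|x_i-x_j\|^2>0$. Some partition with at most $96K$ cells has $k$-means cost at most $96\omega$.*

*Proof.* Put $\varphi=\omega/K$ and $\omega_i=\sum_jG_{ij}\|x_i-x_j\|^2$. Let $B_i(\rho)=\{j:\|x_i-x_j\|\le\rho\}$. Let $\rho_i$ be the least $\rho$ with $\rho^2|B_i(\rho)|\ge\varphi$.

Suppose $\rho_i^2>8\omega_i$. By Markov's inequality, $B_i(\rho_i/2)$ carries at least half the mass of row $i$. It has fewer than $4\varphi/\rho_i^2$ elements, so the Cauchy–Schwarz inequality gives $\sum_jG_{ij}^2\ge\rho_i^2/(16\varphi)$. Summing over both kinds of $i$,
$$\sum_i\rho_i^2\le8\omega+16\varphi K=24\omega .$$

Process the points in order of increasing $\rho_i$. Make $x_i$ a center if no earlier center lies within distance $2\rho_i$. The resulting cost is at most $4\sum_i\rho_i^2\le96\omega$.

The sets $B_i(\rho_i)$ belonging to the centers are disjoint. Moreover, if $x_i$ is a center, then every $j\in B_i(\rho_i)$ has $\rho_j\ge\rho_i/2$. Otherwise $j$ would have been processed earlier, and some center would already lie within $2\rho_j+\rho_i<2\rho_i$ of $x_i$. Each center thus accounts for at least $\varphi/4$ of $\sum_j\rho_j^2$. There are at most $96\omega/\varphi=96K$ centers. □

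To prove the theorem, we may again assume that the undirected graph of the nonzero entries of $G$ is connected. Define the symmetric matrix $L$ by
$$f^TLf=\sum_{i,j}G_{ij}(f_i-f_j)^2 .$$
Let $X$ be the pseudoinverse of $L^{1/2}$, and let $x_i$ be its rows. For every $P\succeq0$,
$$\sum_{i,j}G_{ij}\|P^{1/2}(x_i-x_j)\|^2=\operatorname{tr}(PXLX)\le\operatorname{tr}P .$$
If the left side is zero, all the points $P^{1/2}x_i$ coincide. Otherwise Lemma 4.6 applies to them. It follows that $b_\infty(\lfloor96K\rfloor)\le96$.

By (9) with $\delta=1/2$, the procedure $\mathrm{Flat}$ returns $O(K)$ cells with $\|(I-\Pi)X\|^2\le96a^2$. Any $f$ differs from $XL^{1/2}f$ by a constant. Therefore $V_\Pi(f)\le96a^2f^TLf$. □

## 5. Lower Bounds

We first show that minimizing the VQ error does not control the other norms, even against a partition with far fewer cells.

**Proposition 5.1.** *For every $m\ge2$ there is a data set on which every optimal $m$-means partition $\Pi$ satisfies, for all $q$,*
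$$\|W(\Pi)\|_q\ge\tfrac14m^{1-1/q}\operatorname{opt}_q(2).$$

*Proof.* Take the $m$ pairs of points $(\mathbf e_j,\pm\frac12)\in\mathbb R^{m+1}$, where $\mathbf e_j$ is the $j$-th standard basis vector. Splitting by the sign of the last coordinate leaves $m-1$ eigenvalues equal to 2 and the rest zero. So $\operatorname{opt}_q(2)\le2m^{1/q}$.

Let $\Pi$ have at most $m$ cells, and let $V$ be its cost in the last coordinate. Suppose cell $A$ contains $p_A$ complete pairs. Then $V\ge\frac12\sum_Ap_A$. In the first $m$ coordinates, $A$ costs $|A|-1-2p_A/|A|$, which is at least $|A|-1-p_A$. The total cost is thus at least
$$m-\sum_Ap_A+V\ge m-V .$$
The partition into pairs costs $m/2$. An optimal $\Pi$ therefore has $\lambda_1(W(\Pi))\ge V\ge m/2$. □

Next we show that the constant 2 in Theorem 3.2 cannot be lowered with any constant multiple of $K$ cells.

**Proposition 5.2.** *For all integers $m,s\ge2$ there is a forest of size $K$ on $n=mK$ items with the following property. If $|\Pi|<n$ and $\Pi$ satisfies (3), then*
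$$c\ge1+\Big(1-\frac1s\Big)\Big(1-\frac{|\Pi|}{mK}\Big).$$

*Proof.* The items are the strings in $[m]^s$. The partition $\Gamma$ picks a uniformly random position, and groups the strings that agree everywhere else. Thus $K=m^{s-1}$.

Consider the $ms$ indicator functions of the events "position $j$ holds symbol $b$". Used as coordinates, they place distinct strings at squared distance at least 2. A cell $A$ therefore has scatter of trace at least $|A|-1$. So the within-cell variances of the indicators sum to at least $n-|\Pi|$, while their squared norms sum to $sn$. Centering and normalizing a suitable indicator gives a unit vector $v$ with
$$a:=V_\Pi(v)\ge(1-|\Pi|/n)/s .$$

With $Z=\mathbb E\,\Gamma$, we have $(I-Z)v=v/s$. Let $h=(I-\Pi)v$, so that $\|h\|^2=\langle h,v\rangle=a$. Put $\tau=(s-1)a$ and $f=h+\tau v$. Then $V_\Pi(f)=(1+\tau)^2a$. On the other hand, $f=(h-av)+sa\,v$ is an orthogonal decomposition, so
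$$\mathbb EV_\Gamma(f)\le\|h-av\|^2+(sa)^2/s=(1+\tau)a .$$
Hence $c\ge1+(s-1)a$. □

The factor in the second guarantee of Theorem 3.2 must also grow as $\delta\to0$. For $\delta\le1/4$, take two items that share a cell with probability $4\delta$. Then $(1+\delta)K<2$, so $\Pi$ is a single cell and $c\ge1/(4\delta)$.

## 6. Conclusion

The RP, APD and PCA splitting rules correspond to a scale of error measures, running from the VQ error to the error in the worst direction. For each of them, one tree is within a constant factor of optimal at every size, using $(1+\delta)K$ cells in place of $K$. This follows from a general fact: up to constant factors, a single partition matches any random partition for all functions simultaneously.

Two questions remain open. One is whether a constant factor is possible with exactly $K$ cells; Section 5 shows that Theorem 3.2 does not extend to that case. The other is whether the same accuracy can be reached in the near-linear time of an APD tree.
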